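# Computational Barriers for Structured Quantum State Tomography with Global Random Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Global random measurements determine an $n$-qubit matrix product state, or a low-rank matrix product operator, from polynomially many copies. The reconstruction algorithms that accompany these guarantees take exponential time. We show that for random Clifford measurements no polynomial-time reconstruction exists, unless learning parity with noise (LPN) is easy. The barrier already appears for pure product states. We give an explicit family of them whose classical shadows identify the state after $O(n)$ shots, yet remain computationally indistinguishable from those of the maximally mixed state after any polynomial number of shots. Only $\omega(\log n)$ qubits need to lie outside the computational basis, and this threshold is sharp. Repeating each measurement does not remove the barrier: at rank and bond dimension $n^{o(1)}$, every efficient estimator has negligible fidelity for all polynomial numbers of bases and shots, assuming only constant-noise LPN. For Haar-random bases we prove an unconditional exponential lower bound in an overlap-query model. None of these results adds noise to the experiment.

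## 1 Introduction

Quantum state tomography (QST) of a general $n$-qubit state requires exponentially many copies, and structural priors are the standard way around this cost. For tensor-network priors, polynomially many copies suffice when the measurements are globally random [1–4]. In particular, Qin, Lukens, Kirby and Zhu [1] write the density matrix as $\rho=FF^\dagger$ with a structured factor $F$. They bound the recovery error for matrix product states (MPSs) and low-rank matrix product operators (LR-MPOs) under 3-design and Haar-random measurements. Their projected gradient descent and power method, however, cost at least $4^n$ operations per iteration.

Whether this approach scales therefore depends on whether the exponential running time can be removed. The question is sharpest for random Clifford measurements, the standard unitary 3-design and the basis of classical shadows [5, 6]. These measurements have efficient circuits, and each is described by $O(n^2)$ bits. The experiment, the data and the answer then all have polynomial size.

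Earlier results do not settle the question. An MPS can be learned efficiently when the learner chooses the measurements [7, 8]. Goldar et al. [9] separate adaptive from nonadaptive measurements in the number of copies, whereas we ask about data that already determine the state. Learning parity with noise (LPN) has been used to prove hardness for hidden Markov models [10], for circuit outputs in a fixed basis [11], and for noisy stabilizer states and codes [12, 13]. The closest of these is the result of Gollakota and Liang [12] on noisy stabilizer states. In the same spirit, Clifford measurements of a *depolarized* string $|s\rangle$ reveal noisy parities of $s$. That example has full rank, so it lies outside the models above, and its noise can be averaged away by repeating each measurement.

In this paper, we show that the barrier is present within the structured models themselves, with ideal measurements.

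Our first contribution concerns pure product states, the simplest MPSs. We prove that their Clifford classical shadows can be pseudorandom. The only noise available here is the Born distribution of a few non-stabilizer qubits. Its bits are dependent and some of its probabilities nearly vanish, and noise with forbidden patterns can make parity learning easy [14]. Golowich, Moitra and Rohatgi [15] produce dependent noise by taking random affine combinations of LPN samples, for noise distributions close to uniform. We build on their idea and prove a noise-shaping lemma that only requires very small probabilities to be rare. We then construct a product state that has this property in all but a negligible fraction of stabilizer bases.

Our second contribution allows any polynomial number of shots per basis. Shot noise then falls below any fixed inverse polynomial, so something else must hide the state. We construct LR-MPO states whose components have geometrically decreasing weights, with each level concealing the one above it. A complementary query lower bound covers Haar-random bases, whose descriptions are exponentially long.

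## 2 Structured States and Random Measurements

Throughout, $\lambda=\log_2 n$ and $n$ is sufficiently large. We write $\mathrm{negl}(n)$ for a quantity bounded by $n^{-\omega(1)}$. Arithmetic on bit strings is over $\mathbb F_2$, and distances between distributions are in total variation.

### 2.1 Low-dimensional physical states

Following [1], a state is $\rho=FF^\dagger$ with $F\in\mathbb C^{2^n\times r}$ and $\|F\|_F=1$. The factor is an **LR-MPO** of rank $r$ and bond dimension $D$ if
$$
F(i_1\cdots i_n,j)=X_1^{i_1}\cdots X_p^{i_p,j}\cdots X_n^{i_n}
$$
for matrices of size at most $D\times D$, where one site $p$ carries the column index. The case $r=1$ is an **MPS**, and $r=D=1$ is a **pure product state**. A mixture of $r$ computational basis states is an LR-MPO with $D\le r$.

### 2.2 Measurement records and estimators

**Definition 1.** A *$(Q,M)$ Clifford record* of $\rho^\star$ consists of $Q$ independent uniformly random $n$-qubit Clifford unitaries $C_q$, each with $M$ independent outcomes $b\in\mathbb F_2^n$ drawn with probability $\langle b|C_q\rho^\star C_q^\dagger|b\rangle$.

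The case $M=1$ is the classical shadow of [5].

An *estimator of size $S$* is a circuit with $S$ gates that reads the record, forms an estimate $\hat\rho$, and outputs a string $x$ with probability $\langle x|\hat\rho|x\rangle$. Any algorithm that returns an MPS, an LR-MPO, an autoregressive neural state or a preparation circuit gives such an estimator with polynomial overhead. The estimate need not belong to the model class.

Accuracy is measured by the fidelity $\mathcal F(\hat\rho,\rho^\star)=\|\sqrt{\hat\rho}\sqrt{\rho^\star}\|_1^2$. By monotonicity of the fidelity,
$$
\mathcal F(\hat\rho,\rho^\star)\le\operatorname{tr}(\Pi\hat\rho)
\quad\text{for every projector }\Pi\text{ with }\operatorname{tr}(\Pi\rho^\star)=1. \tag{1}
$$

### 2.3 Learning parity with noise

**Definition 2.** Let $s\in\mathbb F_2^\ell$ and $A\in\mathbb F_2^{N\times\ell}$ be uniform, and let $e$ have $N$ independent Bernoulli$(\eta)$ entries. Then $\mathrm{Adv}_{\ell,\eta}(N,S)$ is the largest advantage with which a circuit of size $S$ distinguishes $(A,As+e)$ from a uniform pair.

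Circuits are nonuniform. They may be classical or quantum, provided the same convention is used for estimators and for LPN.

The standard conjecture is that this advantage is negligible for polynomial $N$ and $S$. It is made for constant $\eta$ [16], and even for $\eta$ as small as $\ell^{-1/2}$ [17]. Raising $\eta$ weakens the assumption, since noise can be added to samples. We need only $\eta=\ell^{-o(1)}$, where the best known algorithms take time $2^{\ell^{1-o(1)}}$ [18].

## 3 Limits of Structure-Preserving Estimation

### 3.1 Sample complexity

Huang, Kueng and Preskill [5] prove the following. For any $N$ observables of Frobenius norm at most one, a Clifford record with $Q=O(\epsilon^{-2}\log(N/\delta))$ and $M=1$ estimates all their expectations to within $\epsilon$, with probability $1-\delta$.

Apply this to the normalized differences of states in a finite family $\mathcal G\ni\rho^\star$. Any $\hat\rho\in\mathcal G$ consistent with the estimates satisfies $\|\hat\rho-\rho^\star\|_F\le2\epsilon$. For states of rank at most $r$, exhaustive search therefore reaches trace-norm error $\epsilon$ with
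$$
Q=O\big(r\epsilon^{-2}\log|\mathcal G|\big). \tag{2}
$$
All the families below are thus statistically easy.

### 3.2 Computational complexity

#### 3.2.1 Pure product states

Fix an integer sequence $k=k(n)$ with $k/\lambda\to\infty$ and $k\le\lambda^2$. Put
$$
m=2k,\qquad R=\lceil\lambda^{3/5}\rceil,\qquad \eta_n=2^{-\lceil\lambda^{2/3}\rceil}=n^{-o(1)}.
$$
For $1\le j\le k$, let $a(j)\in\{0,\dots,2R-1\}$ be the residue of $j$ modulo $2R$, and let $\theta_j=2^{-11R-5a(j)}$. Define
$$
|\chi\rangle=|T\rangle^{\otimes k}\otimes\bigotimes_{j=1}^k\frac{|0\rangle+\theta_j|1\rangle}{\sqrt{1+\theta_j^2}},
\qquad |T\rangle=\frac{|0\rangle+e^{i\pi/4}|1\rangle}{\sqrt2}. \tag{3}
$$

**Theorem 1.** *Let $\rho^\star$ be the product state $|\chi\rangle\otimes|s\rangle$, with $s$ uniform in $\mathbb F_2^{n-m}$. Let $Q$ be polynomially bounded, let $M=1$, and set*
$$
\varepsilon=\mathrm{Adv}_{n-m,\eta_n}\big(Qm+n,\;S+\mathrm{poly}(n)\big)+\mathrm{negl}(n).
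$$

1. *No circuit of size $S$ distinguishes the Clifford record of $\rho^\star$ from that of $I/2^n$ with advantage greater than $\varepsilon$.*
2. *Every estimator of size $S$ satisfies $\mathbb E\,\mathcal F(\hat\rho,\rho^\star)\le\varepsilon$.*
3. *Conversely, let $1\le m<n$ be arbitrary. Every state $|\phi\rangle\otimes|s\rangle$, with both the $m$-qubit state $\phi$ and the string $s$ unknown, can be recovered from single-shot Clifford data to Frobenius error $\epsilon$, with probability $0.99$, in time $\mathrm{poly}(n,2^m,1/\epsilon)$.*

Appendix B contains the proof. Its starting point is that a random Clifford measurement of $|\chi\rangle\otimes|s\rangle$ reveals a random matrix $A$ and the vector $As+g$. Here $g$ is the outcome of measuring $\chi$ alone in a known random stabilizer basis. The $T$ qubits spread the distribution of $g$, and the small rotations make near-cancellations in its amplitudes rare. These properties let us generate $g$ from ordinary LPN noise.

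By Eq. (2), $O(n)$ shots identify $s$. Under LPN, no polynomial number of shots lets an efficient estimator reach even inverse-polynomial fidelity, whatever its loss function, initialization or parametrization. Parts 2 and 3 locate the transition exactly: $O(\log n)$ designated qubits outside the computational basis are tractable, and any $\omega(\log n)$ are not.

The reduction adds only polynomially many gates and keeps the dimension at $n-o(n)$. Consequently, an estimator with polynomially many shots and size $2^{n^{0.99}}$ would already far outperform the known LPN algorithms. The difficulty is created by the measurement, since a single shot in the computational basis reveals $s$.

#### 3.2.2 LR-MPOs with many shots per basis

Let $J=2^{\lceil\lambda^{2/3}\rceil}$ and $\Lambda=\lceil\lambda^2\rceil$. For independent uniform strings $s_{a,b}\in\mathbb F_2^n$, define
$$
\rho^\star=\sum_{a=1}^{\Lambda}\sum_{b=1}^{J}w_a\,|s_{a,b}\rangle\langle s_{a,b}|,
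\qquad w_a=\frac{2^{-a}}{J(1-2^{-\Lambda})}. \tag{4}
$$
This is an LR-MPO whose rank and bond dimension are at most $r=J\Lambda=n^{o(1)}$.

**Theorem 2.** *Fix any constant $\eta\in(0,1/2)$, and let $Q$ and $M$ be polynomially bounded. Given a $(Q,M)$ Clifford record of the state in Eq. (4), every estimator of size $S$ satisfies*
$$
\mathbb E\,\mathcal F(\hat\rho,\rho^\star)\le r\cdot\mathrm{Adv}_{n,\eta}\big(\mathrm{poly}(n),\;S+\mathrm{poly}(n)\big)+\mathrm{negl}(n).
$$

Appendix C contains the proof. The lightest level in Eq. (4) is almost never sampled, so its strings may be redrawn for each basis without visible effect. Once redrawn, they act as fresh noise on the scale of the next level. LPN then allows that level to be redrawn too, and so on until the record is independent of the state.

The masking step resembles the binomial mechanism of differential privacy [19]. Multilevel constructions of pseudorandom functions from LPN-type assumptions appear in [20].

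#### 3.2.3 Haar-random bases

A Haar-random basis $\{u_{q,b}\}_b$ cannot be read in polynomial time. One might still hope to need only a few overlaps with its vectors. For example, the likelihood of an MPS and its gradient with respect to the tensors involve only polynomially many overlaps.

We therefore give the algorithm the outcome labels and an oracle. On input $(q,b,v)$, with $v$ any unit vector, the oracle returns $\langle u_{q,b},v\rangle$ with additive error at most $\delta$. Computation is otherwise unlimited.

**Theorem 3.** *Measure $|s\rangle$, with $s$ uniform in $\mathbb F_2^n$, $M$ times in each of $Q$ independent Haar-random bases. There is a choice of oracle errors for which every algorithm making at most $L$ queries satisfies*
$$
\mathbb E\,\langle s|\hat\rho|s\rangle\le2^{-n}+\frac{2L(QM+2)}{2^n\delta}.
$$

Appendix D contains the proof, a short hybrid argument in the style of [21]. Typical overlaps have size $2^{-n/2}$, so $\delta=2^{-3n/4}$ supplies about $n/4$ significant bits. Constant fidelity still requires $L=\Omega(2^{n/4}/(QM))$.

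**Table 1.** Summary of the lower bounds.

| Measurement | State class | Shots per basis | Assumption | Cost of recovery |
|---|---|---|---|---|
| Clifford | Pure product | $1$ | LPN with noise $n^{-o(1)}$ | Superpolynomial |
| Clifford | LR-MPO, $r,D=n^{o(1)}$ | Any polynomial | LPN with constant noise | Superpolynomial |
| Haar | Computational basis | Any polynomial | None (query model) | $2^{\Omega(n)}$ queries |

## 4 Conclusion

For random Clifford measurements, the polynomial sample complexity of structured QST cannot be matched by polynomial running time unless LPN is easy. This holds for pure product states with one shot per basis, and for LR-MPOs with any polynomial number of shots. Moment conditions of 3-design type, which suffice for statistical recovery, therefore cannot by themselves guarantee efficient recovery. A scalable protocol must use further structure in the measurement, such as locality or adaptivity.

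Our results leave open the case of *pure* states measured many times in each Clifford basis. They also do not exclude a specially constructed design that admits an efficient decoder.

## Appendix A: Random Stabilizer Bases

We use standard stabilizer formalism and its polynomial-time algorithms [22]. Modulo phases, $n$-qubit Pauli operators form the symplectic space $\mathbb F_2^{2n}$. The basis measured after a Clifford $C$ is determined by the Lagrangian subspace $\mathcal L$ spanned by the operators $C^\dagger Z_iC$.

Two Cliffords with the same $\mathcal L$ differ by a Clifford that permutes the computational basis up to phases. Multiplying by a uniform element of this subgroup and relabeling the outcomes takes polynomial time. To simulate a record, it therefore suffices to produce a uniform $\mathcal L$ and outcomes for any one Clifford representing it.

There are $\prod_{i=1}^n(2^i+1)$ Lagrangians. Those containing a fixed isotropic subspace $E$ of dimension $j$ correspond to Lagrangians on $n-j$ qubits. Hence
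$$
\mathbb P(E\subset\mathcal L)=\prod_{i=n-j+1}^{n}(2^i+1)^{-1}. \tag{5}
$$

Split the qubits into registers of sizes $m$ and $\ell$, and fix one Clifford $C_0$ for each $m$-qubit Lagrangian $\mathcal L_0$. For $A\in\mathbb F_2^{m\times\ell}$, let $U_A|u,x\rangle=|u+Ax,x\rangle$. For symmetric $\Gamma\in\mathbb F_2^{\ell\times\ell}$, let $D_\Gamma$ be the diagonal Clifford with a phase gate for each $\Gamma_{jj}=1$ and a controlled-$Z$ for each $\Gamma_{ij}=1$ with $i<j$. With $H$ the Hadamard gate, put
$$
V=(I\otimes H^{\otimes\ell})\,U_A\,(C_0\otimes D_\Gamma). \tag{6}
$$

**Lemma 1.** *For any $m,\ell\ge1$, if $\mathcal L_0$, $A$ and $\Gamma$ are independent and uniform, then the Lagrangian of $V$ is within $2^{-m}$ of uniform.*

*Proof.* Up to phases, the Lagrangian is generated by
$$
C_0^\dagger Z_iC_0\otimes Z^{A_{i,:}}\quad(i\le m),
\qquad
C_0^\dagger X^{A_{:,j}}C_0\otimes X_jZ^{\Gamma_{:,j}}\quad(j\le\ell).
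$$
Its elements with no $X$ component on the second register are spanned by the first family. They project bijectively onto $\mathcal L_0$, so they determine $\mathcal L_0$, then $C_0$, and then $A$.

The $j$th generator of the second family is now the unique element with the displayed first component and with $X$ component $X_j$ on the second register. This determines $\Gamma$.

Distinct triples thus give distinct Lagrangians. The fraction of all Lagrangians obtained is
$$
\frac{2^{m\ell+\ell(\ell+1)/2}}{\prod_{i=m+1}^{m+\ell}(2^i+1)}
=\prod_{i=m+1}^{m+\ell}(1+2^{-i})^{-1}\ge1-2^{-m}.\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

### B.1 Shaping independent noise

**Lemma 2.** *Let $t\ge1$ be an integer and $0<\tau\le1$. Let $\mu$ be a probability distribution on $\mathbb F_2^m$ with $\mu(g)\ge\tau2^{-m}$ outside a set $\mathcal B$ of size at most $\frac14(m+1)^{-t}2^m$. Suppose that $m\eta\le\tau/8$. Then there is a random pair $(u,B)\in\mathbb F_2^m\times\mathrm{GL}_m(\mathbb F_2)$ such that, for independent $e\sim\mathrm{Bernoulli}(\eta)^m$, the law of $u+Be$ is within $(m\eta)^{t+1}$ of $\mu$.*

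*Proof.* Let $e'$ be $e$ conditioned on having Hamming weight at most $t$. The two laws differ by at most $\binom m{t+1}\eta^{t+1}\le(m\eta)^{t+1}$. Put $\beta=\mathbb P(e'\ne0)\le m\eta$. We will make the law of $u+Be'$ equal to $\mu$.

For each $u$, define
$$
\mathcal S_u=\{B\in\mathrm{GL}_m(\mathbb F_2):\ u+Bz\notin\mathcal B\text{ whenever }1\le|z|\le t\}.
$$
For uniform $B$ and fixed $z\ne0$, the vector $Bz$ is uniform among nonzero vectors. There are at most $(m+1)^t$ relevant $z$, so a union bound gives $\mathbb P(B\in\mathcal S_u)\ge1/2$.

Let $\mathcal K(u,\cdot)$ be the law of $u+Be'$ when $B$ is uniform in $\mathcal S_u$ and $e'$ is conditioned to be nonzero. It vanishes on $\mathcal B$, and elsewhere it is at most $2/(2^m-1)\le4\cdot2^{-m}$. Thus
$$
\mathcal K(u,g)\le\frac4\tau\,\mu(g)\qquad\text{for all }u,g.
$$
Since $4\beta/\tau\le1$, the map
$$
\nu\longmapsto\frac{\mu-\beta\,\nu\mathcal K}{1-\beta}
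$$
sends probability distributions to probability distributions. It is an $\ell_1$ contraction with ratio $\beta/(1-\beta)<1$. Its fixed point satisfies $\mu=(1-\beta)\nu+\beta\,\nu\mathcal K$. Draw $u$ from this $\nu$, and then draw $B$ uniformly from $\mathcal S_u$. $\blacksquare$

### B.2 Small Born probabilities are rare

**Lemma 3.** *Measure the state $\chi$ of Eq. (3) in a uniform $m$-qubit stabilizer basis. With probability $1-2^{-\Omega(k)}$ over the basis, all but a fraction $3\cdot2^{-R}$ of the $2^m$ outcomes have probability at least $2^{-43R}2^{-m}$.*

*Proof.* The conclusion does not depend on how outcomes are labeled. By Lemma 1, with both registers of size $k$, we may assume at a cost $2^{-k}$ that the basis has the form (6). Write
$$
\alpha(y)=2^{k/2}\langle y|C_0|T\rangle^{\otimes k},
$$
so that $\mathbb E_y|\alpha(y)|^2=1$ for uniform $y\in\mathbb F_2^k$.

*Step 1: many values of $\alpha$ have moderate size.* Let $\omega_P$ be the squared expectation of the Hermitian Pauli operator $P$ in $|T\rangle^{\otimes k}$. Parseval's identity gives
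$$
\mathbb E_y|\alpha(y)|^4=1+Y,\qquad Y=\sum_{P\in\mathcal L_0\setminus\{I\}}\omega_P.
$$
On one qubit, the weights of the identity and the three Pauli matrices are $1,\frac12,\frac12,0$. Taking tensor powers,
$$
\sum_P\omega_P=2^k,\qquad\sum_P\omega_P^2=(3/2)^k,\qquad
\sum_{P,P'\text{ commuting}}\omega_P\omega_{P'}=\frac{4^k+3^k}2.
$$
The last identity holds because the sum over all pairs, signed by commutation, equals $3$ on one qubit and is multiplicative.

Eq. (5) with $j=1,2$ now gives
$$
\mathbb EY=\frac{2^k-1}{2^k+1},\qquad\mathbb EY^2\le1+2(3/4)^k.
$$
By Chebyshev's inequality, $Y\le2$ except with probability $6(3/4)^k$.

Fix such a $C_0$. The Paley–Zygmund inequality gives $\mathbb P_y(|\alpha|^2\ge1/4)\ge3/16$, and Markov's inequality gives $\mathbb P_y(|\alpha|^2>16)\le1/16$. Hence the set
$$
\mathcal M=\{y:\ 1/2\le|\alpha(y)|\le4\}
$$
has density at least $1/8$.

*Step 2: most $y$ meet $\mathcal M$ at many scales.* Call $y$ *rich* if at least $R$ of the $2R$ residue classes contain an index $j$ with $y+A_{:,j}\in\mathcal M$. The columns of $A$ are independent and uniform. So for each fixed $y$,
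$$
\mathbb P_A(y\text{ is not rich})\le4^R(7/8)^{R\lfloor k/(2R)\rfloor}=2^{-\Omega(k)},
$$
where we used $R=o(k)$. By Markov's inequality, except with probability $2^{-\Omega(k)}$ over $A$, at most a fraction $2^{-R}$ of the $y$ are not rich. Fix such an $A$ and any $\Gamma$.

*Step 3: rich values of $y$ rarely give cancellations.* The outcome $(y,v)$ has probability $2^{-m}|\Phi(y,v)|^2/\mathcal Z$, where $\mathcal Z=\prod_j(1+\theta_j^2)\le2$ and
$$
\Phi(y,v)=\sum_{x\in\mathbb F_2^k}\Big(\prod_j\theta_j^{x_j}\Big)\langle x|D_\Gamma|x\rangle\,(-1)^{v\cdot x}\,\alpha(y+Ax).
$$
Split $\Phi=\Phi_{\le1}+\Phi_{\ge2}$ according to the Hamming weight of $x$, and put $\sigma=2^{-21R}$.

By orthogonality of the characters in $v$,
$$
\mathbb E_{y,v}|\Phi_{\ge2}|^2=\sum_{|x|\ge2}\prod_j\theta_j^{2x_j}\le(k2^{-22R})^2.
$$
Therefore $|\Phi_{\ge2}|>\sigma$ on at most a fraction $k^22^{-2R}\le2^{-R}$ of the outcomes.

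Now fix a rich $y$. Select $R$ indices from distinct residue classes with $y+A_{:,j}\in\mathcal M$, and fix all the other bits of $v$. Consider two different assignments to the selected bits. Among the indices where they differ, let $j$ have the largest angle $\theta_j$. Angles from distinct classes differ by powers of $32$, so the two values of $\Phi_{\le1}$ are at distance at least
$$
2\theta_j\Big(\frac12-\frac4{31}\Big)>4\sigma,
$$
because $\theta_j\ge32\sigma$. Thus at most one of the $2^R$ assignments has $|\Phi_{\le1}|<2\sigma$.

Outside three exceptional sets, each of density at most $2^{-R}$, we have $|\Phi|\ge\sigma$. Finally, $\sigma^2/\mathcal Z\ge2^{-43R}$. $\blacksquare$

### B.3 The reduction (parts 1 and 2)

Put $\ell=n-m$, $t=\lceil\sqrt\lambda\rceil$ and $\tau=2^{-43R}$. Since $m\le2\lambda^2$, for large $n$ we have
$$
3\cdot2^{-R}\le\tfrac14(m+1)^{-t},\qquad
m\eta_n\le\tau/8,\qquad
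(m\eta_n)^{t+1}=2^{-\Omega(\lambda^{7/6})}.
$$
So Lemma 2 applies, with negligible error, to every outcome distribution that satisfies the conclusion of Lemma 3.

We convert a batch $(A',y')$ of $m$ challenge samples into one measurement as follows.

1. Draw a uniform $m$-qubit Lagrangian, with representative $C_0$. Let $\mu(g)=|\langle g|C_0|\chi\rangle|^2$.
2. Draw $(u,B)$ for $\mu$ from Lemma 2. If the conclusion of Lemma 3 fails, use $(0,I)$ instead.
3. Set $A=BA'$ and $y=By'+u$.
4. Draw $\Gamma$ and $v\in\mathbb F_2^\ell$ uniformly. Output the Clifford $V$ of Eq. (6) and the outcome $(y,v)$.

Because $B$ is invertible, $A$ is uniform and independent of $(C_0,u,B)$ and of the LPN noise.

Suppose first that $y'=A's+e$. Then $y=As+g$ with $g=u+Be$. Given $C_0$ and $A$, the law of $g$ is negligibly far from $\mu$, except for a fraction $2^{-\Omega(k)}$ of the $C_0$. On the other hand,
$$
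V\big(|\chi\rangle\otimes|s\rangle\big)=\langle s|D_\Gamma|s\rangle\sum_g\langle g|C_0|\chi\rangle\,|g+As\rangle\otimes H^{\otimes\ell}|s\rangle.
$$
A true outcome is therefore $(g+As,v)$ with $g\sim\mu$ and $v$ uniform. By Lemma 1, $Q$ batches yield a record within
$$
Q\big(2^{-\Omega(k)}+2^{-\Omega(\lambda^{7/6})}\big)=\mathrm{negl}(n)
$$
of the true record. This holds for every fixed $s$.

Suppose instead that $y'$ is uniform. Then $(y,v)$ is uniform and independent of $V$, so the output is within $Q2^{-m}$ of a record of $I/2^n$.

Steps 1 and 2 need not be efficient. They are independent of the challenge and produce polynomially many bits. By averaging, these bits can be fixed inside a distinguishing circuit without decreasing its advantage. The remaining steps have polynomial size. This proves part 1.

For part 2, we use the following *test* of a candidate secret. Take $n$ unused challenge samples, and accept if the candidate violates fewer than a fraction $(\eta+\frac12)/2$ of them, where $\eta$ is the noise rate. Except with probability $e^{-\Omega(n)}$, the test accepts the true secret, rejects a wrong candidate, and rejects when the challenge is uniform.

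Run the estimator on the simulated record and test the last $\ell$ bits of its output. By Eq. (1) with $\Pi=I\otimes|s\rangle\langle s|$, an LPN challenge is accepted with probability at least $\mathbb E\,\mathcal F-\mathrm{negl}(n)$. A uniform challenge is accepted with negligible probability. This proves part 2.

### B.4 The algorithm (part 3)

Whenever the measured Lagrangian contains $I\otimes Z^z$, the outcome reveals $z\cdot s$ exactly. All such $z$ can be found by linear algebra.

Fix $s'\ne s$. There are $2^{\ell-1}$ vectors $z$ with $z\cdot s'\ne z\cdot s$. By Eq. (5) and the Bonferroni inequality, one basis excludes $s'$ with probability at least
$$
\frac{2^{\ell-1}}{2^n+1}-\binom{2^{\ell-1}}2\,2^{-(2n-1)}
\ge\frac{2^{-m}}3-\frac{2^{-2m}}4\ge\frac{2^{-m}}5.
$$
A union bound over $s'$ shows that $O(n2^m)$ bases determine $s$, and Gaussian elimination finds it.

Next, apply the estimator of [5] to the $4^m$ observables $P\otimes|s\rangle\langle s|$, where $P$ is an $m$-qubit Pauli operator. Each has Frobenius norm $2^{m/2}$. Each is also a signed sum of $2^m$ stabilizer-state projectors, so its single-shot estimates are computable in time $\mathrm{poly}(n,2^m)$. These estimates give the Pauli expansion of $|\phi\rangle\langle\phi|$ to the required accuracy, and a leading eigenvector gives $\phi$. $\blacksquare$

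## Appendix C: Proof of Theorem 2

**The record of a diagonal state.** For a Lagrangian $\mathcal L$, let the rows of $G\in\mathbb F_2^{c\times n}$ be a basis of $\{z:Z^z\in\mathcal L\}$. Take the corresponding $Z$ operators as the first $c$ generators of $\mathcal L$. Measuring $|s\rangle$ gives $Gs$ on these generators. The other outcome bits are uniform, since every element of $\mathcal L$ with an $X$ component has zero expectation in $|s\rangle$.

All $M$ outcomes in this basis can therefore be sampled from the probability vector
$$
W=\sum_{a,b}w_a\,\mathbf 1_{Gs_{a,b}}\in\mathbb R^{\mathbb F_2^c}, \tag{7}
$$
where $\mathbf 1_h$ is the unit vector at $h$.

The space $\mathbb F_2^n$ has at most $4\cdot2^{j(n-j)}$ subspaces of dimension $j$. Eq. (5) thus gives $\mathbb P(c\ge j)\le4\cdot2^{-j(j+1)/2}$. At negligible cost, we may assume that $c\le R=\lceil\lambda^{3/5}\rceil$ in every basis.

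Given $c$, the row space of $G$ is uniform, by invariance under invertible linear maps of $\mathbb F_2^n$. We may therefore take $G$ from $c$ challenge samples, which have full rank except with probability $2^{c-n}$. To do so, draw a uniform Lagrangian, read off $c$, and apply a linear change of variables that carries its row space to that of $G$. If this map depends only on the two row spaces, the resulting Lagrangian is uniform.

**Lemma 4.** *Let $c\le R$, and let $N$ be the vector of counts of $J$ independent uniform elements of $\mathbb F_2^c$. There is a randomized map with the following property. For every $h\in\mathbb F_2^c$, on input $h+e$ with $e\sim\mathrm{Bernoulli}(\eta)^c$, its output law is negligibly far from that of $N+2\cdot\mathbf 1_h$.*

*Proof.* For a count vector $z$ of total $J+2$, the multinomial formula gives
$$
p_h(z):=\mathbb P(N+2\cdot\mathbf 1_h=z)=\frac{J!\,2^{-cJ}}{\prod_{h'}z_{h'}!}\;z_h(z_h-1).
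$$
Let $\mathcal T$ be the set of $z$ with $|2^cz_h/J-1|\le J^{-1/4}$ for all $h$. By symmetry, $\pi=p_h(\mathcal T)$ does not depend on $h$. Since $2^c=J^{o(1)}$, a Chernoff bound gives
$$
1-\pi\le2^{c+1}e^{-\Omega(\sqrt J/2^c)}=\mathrm{negl}(n).
$$
Let $\bar p$ be the average of the $p_h$. For $z\in\mathcal T$,
$$
\Big|\frac{p_h(z)}{\bar p(z)}-1\Big|=O(J^{-1/4})\le(1-2\eta)^c. \tag{8}
$$

Let $E$ be the transition matrix of $h\mapsto h+e$. Its inverse is
$$
E^{-1}=(1-2\eta)^{-c}\begin{pmatrix}1-\eta&-\eta\\-\eta&1-\eta\end{pmatrix}^{\otimes c}.
$$
Each row of $E^{-1}$ has sum $1$ and absolute sum $(1-2\eta)^{-c}$. For $z\in\mathcal T$, define
$$
q_y(z)=\pi^{-1}\sum_hE^{-1}(y,h)\,p_h(z).
$$
By Eq. (8) these numbers are nonnegative, and they sum to one over $\mathcal T$.

On input $y$, sample from $q_y$. For $y=h+e$, the output law is $\sum_yE(h,y)q_y$, which is $p_h$ conditioned on $\mathcal T$. $\blacksquare$

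**The hybrid argument.** Call a string $s_{a,b}$ *persistent* if the same value is used in Eq. (7) for every basis. Call it *refreshed* if it is drawn anew for each basis. By Eq. (1), $\mathbb E\,\mathcal F$ is at most the probability that the estimator outputs one of the strings $s_{a,b}$.

First refresh all of level $\Lambda$. The probability that any shot comes from this level is at most $2QM2^{-\Lambda}$, so the experiment changes negligibly. The record is now independent of the original level-$\Lambda$ strings, and the estimator outputs one of them with probability at most $J2^{-n}$.

Next refresh the remaining strings one at a time, in decreasing order of $a$. Let $P_i$ be the probability, after $i$ such steps, that the output equals a string that is still persistent. Then $\mathbb E\,\mathcal F\le P_0+\mathrm{negl}(n)$, and the final $P_i$ is zero. There are fewer than $r$ steps, so it suffices to prove, uniformly in $i$,
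$$
P_i-P_{i+1}\le\mathrm{Adv}_{n,\eta}\big(QR+n,\;S+\mathrm{poly}(n)\big)+\mathrm{negl}(n). \tag{9}
$$

Suppose that step $i+1$ refreshes the string $s$ of level $a<\Lambda$. Level $a+1$ is already refreshed, and $w_a=2w_{a+1}$. The joint contribution of $s$ and level $a+1$ to Eq. (7) is therefore
$$
w_{a+1}\,(N+2\cdot\mathbf 1_{Gs}),
$$
where $N$ is as in Lemma 4 and is independent across bases.

The distinguisher lets the LPN secret play the role of $s$. For each basis, it takes $c$ challenge samples $(G,y)$ and generates this contribution by applying Lemma 4 to $y$. It draws all the other strings itself, forms $W$, and samples the $M$ outcomes. It then runs the estimator. It accepts if the output equals another persistent string or passes the test of Section B.3.

If $y=Gs+e$, Lemma 4 shows that it accepts with probability $P_i\pm\mathrm{negl}(n)$. If $y$ is uniform, then $y$ has the law of $h+e$ with $h$ uniform and independent for each basis. This is the experiment in which $s$ is refreshed. The test then rejects, so the acceptance probability is $P_{i+1}\pm\mathrm{negl}(n)$.

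Finally, the map of Lemma 4 costs only polynomial size. For each basis, draw $c$ and one sample from each of the $2^c$ distributions $q_y$ in advance. These tables have size $n^{o(1)}$ and are independent of the challenge, so they can be fixed in the circuit by averaging. This proves Eq. (9). $\blacksquare$

## Appendix D: Proof of Theorem 3

Put $d=2^n$ and $p=QM$. Draw a Haar-random unit vector $\xi$ and Haar-random bases $\{u^0_{q,b}\}$, and generate the outcomes by measuring $\xi$. Draw $s$ independently.

Choose a phase $\zeta$ with $\zeta\langle\xi|s\rangle\ge0$, and set
$$
w=\frac{\xi+\zeta|s\rangle}{\|\xi+\zeta|s\rangle\|},\qquad u_{q,b}=(I-2ww^\dagger)\,u^0_{q,b}.
$$
The reflection $I-2ww^\dagger$ sends $\xi$ to $-\zeta|s\rangle$. Given $(\xi,s)$, the new bases are independent and Haar distributed, and the outcomes have the law of measurements of $|s\rangle$ in them. This realizes the experiment of the theorem.

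Let the oracle return $\langle u^0_{q,b},v\rangle$ whenever that value is within $\delta$ of the true overlap, and the true overlap otherwise. Compare this with a reference run in which it always returns $\langle u^0_{q,b},v\rangle$. The reference run is independent of $s$, so its expected fidelity is $1/d$.

Let $v$ be a unit vector determined by the reference bases, the outcomes and independent randomness. We use the usual state-estimation bound [23], which we recall. Let $\Psi$ be the tensor product of the $p$ observed reference vectors, and let $\Pi_j$ project onto the symmetric subspace of $j$ copies. Since $\int(\xi\xi^\dagger)^{\otimes j}d\xi=\Pi_j/\binom{d+j-1}{j}$, Bayes' rule gives
$$
\mathbb E\big[|\langle v,\xi\rangle|^2\,\big|\,\text{reference data}\big]
=\frac{p+1}{d+p}\cdot\frac{\|\Pi_{p+1}(v\otimes\Psi)\|^2}{\|\Pi_p\Psi\|^2}\le\frac{p+1}d.
$$
Also $\mathbb E|\langle v|s\rangle|^2=1/d$. Hence $\Delta(v)=|\langle v,\xi\rangle|+|\langle v|s\rangle|$ satisfies $\mathbb E\,\Delta(v)^2\le2(p+2)/d$.

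Because $\|\xi+\zeta|s\rangle\|^2\ge2$, each query of the reference run obeys
$$
\big|\langle u_{q,b},v\rangle-\langle u^0_{q,b},v\rangle\big|\le\Delta(u^0_{q,b})\,\Delta(v).
$$
By the Cauchy–Schwarz and Markov inequalities, this exceeds $\delta$ with probability at most $2(p+2)/(d\delta)$. The two runs coincide unless this happens at one of the $L$ queries. A union bound completes the proof. $\blacksquare$

## References

1. Z. Qin, J. M. Lukens, B. T. Kirby and Z. Zhu. Structured factorization approaches for quantum state tomography. arXiv:2607.01608, 2026.
2. Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu. Quantum state tomography for matrix product density operators. *IEEE Trans. Inf. Theory* 70, 2024.
3. Z. Qin, J. M. Lukens, B. T. Kirby and Z. Zhu. Enhancing quantum state reconstruction with structured classical shadows. *npj Quantum Inf.*, 2025.
4. Z. Qin, M. B. Wakin and Z. Zhu. Statistical and algorithmic foundations of probing quantum systems with compressive measurements: a review. arXiv:2605.27191, 2026.
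5. H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 2020.
6. Z. Webb. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.* 16, 2016. H. Zhu. Multiqubit Clifford groups are unitary 3-designs. *Phys. Rev. A* 96, 2017.
7. M. Cramer et al. Efficient quantum state tomography. *Nat. Commun.* 1, 2010.
8. C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
9. A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin. Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements. arXiv:2610.38922, 2026.
10. E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16, 2006.
11. M. Hinsche et al. One T gate makes distribution learning hard. *Phys. Rev. Lett.* 130, 2023.
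12. A. Gollakota and D. Liang. On the hardness of PAC-learning stabilizer states with noise. *Quantum* 6, 2022.
13. A. Poremba, Y. Quek and P. Shor. The learning stabilizers with noise problem. arXiv:2410.18953, 2024.
14. S. Arora and R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.
15. N. Golowich, A. Moitra and D. Rohatgi. On learning parities with dependent noise. arXiv:2404.11325, 2024.
16. A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
17. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
18. A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50, 2003. A. Esser, R. Kübler and A. May. LPN decoded. CRYPTO, 2017.
19. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.
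20. E. Boyle et al. Correlated pseudorandom functions from variable-density LPN. FOCS, 2020. Y. Ding, A. Jain and I. Komargodski. A new approach for LPN-based pseudorandom functions: low-depth and key-homomorphic. STOC, 2025.
21. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
22. S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 2004.
23. D. Bruß and C. Macchiavello. Optimal state estimation for $d$-dimensional quantum systems. *Phys. Lett. A* 253, 1999.
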